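# Absence of typical multifractality in Gaussian, Lévy and invariant Rosenzweig–Porter models with general on-site disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the on-site energies of a Rosenzweig–Porter matrix be chosen so that its eigenstates become multifractal? We prove that, for typical eigenstates and two broad classes of hopping, they cannot. The on-site energies are arbitrary, provided that energies and inverse level spacings are bounded by powers of the matrix size. The first class consists of independent Gaussian hopping elements with random variances obeying a mild tail condition; it includes Lévy hopping of every index and log-normal variances. There, all but a vanishing fraction of the states have fractal dimensions $D_q$ asymptotically independent of $q\ge1$. The second class is orthogonally invariant hopping with any spectrum, for which the same holds for $q\ge1/2$. For Gaussian hopping we also compute the dimension and characterize all attainable phase diagrams $D(\gamma)$. Finally, we show that a weighted Cantor disorder makes the *spectrally averaged* moments multifractal throughout a phase, and find their exponents exactly.

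**Introduction:** Multifractal wave functions occur at Anderson transitions [1] and are observed numerically in the Hilbert space of many-body localized systems [2]. This has motivated a search for solvable random matrices with a whole multifractal phase. The natural starting point is the Rosenzweig–Porter (RP) model [3],
$$H=\operatorname{diag}(h_1,\dots,h_L)+V. \tag{1}$$
For smoothly distributed $h_n$ and Gaussian hopping of variance $L^{-\gamma}$, it has a nonergodic extended phase at $1<\gamma<2$ [4]. That phase is only fractal: $D_q=2-\gamma$ for all $q>1/2$.

Two modifications have been explored. One gives $V$ Lévy [5] or log-normal [6] tails. The other, due to Sarkar, Ghosh and Khaymovich [7], draws the $h_n$ from a fractal or multifractal distribution. Their cavity calculation and numerics indicate that this changes the phase diagram. Kutlin and Khaymovich [8] later argued, also within a cavity approximation, that heavy tails alone give no multifractality. They identified the distribution of on-site energies as the only remaining source.

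Rigorous results for regular $h_n$ and light-tailed hopping give the support of the eigenvectors [9], their Lorentzian profile [10] and, for GUE hopping, all their moments [11]. The closest work to ours is by Cipolloni, Erdős and Henheik [12]. They allow an arbitrary diagonal, take Wigner hopping with all moments finite, and bound each eigenvector by a profile that solves a model-dependent self-consistent equation. For invariant hopping, a local law is known in the regular bulk [13]. For Lévy matrices, localization and delocalization are known in various energy ranges [14].

Here we decide whether on-site disorder, alone or combined with heavy tails, makes typical eigenstates multifractal. The argument never solves a self-consistent equation, and it does not need to know which phase the system is in.

**Summary of Results:** The matrix $H$ is real symmetric, with levels $\lambda_j$ and normalized eigenvectors $\psi_j$. Put $\ell=\ln L$ and
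$$D_q(\psi)=\frac{\ln\sum_n|\psi(n)|^{2q}}{(1-q)\,\ell},$$
with the usual limits at $q=1,\infty$. This quantity is nonincreasing in $q$.

Fix $A\ge1$. The $h_n$ are arbitrary numbers with $|h_n|\le L^A$. Random $h_n$ independent of $V$ are covered by conditioning. We consider two classes of hopping.

**(I)** $V_{nm}=\sqrt{T_{nm}}\,W_{nm}$ for $n<m$. The $W_{nm}$ are standard Gaussians, the $T_{nm}$ are copies of a variable $T\in[0,L^A]$ whose law may depend on $L$, and all are independent. Diagonal entries are absorbed into $h$. With $\varphi(\theta)=\mathbb E\min(1,T/\theta)$, we assume that for every $\varepsilon>0$ there is $\beta>0$ such that, for large $L$,
$$\varphi(\theta)\le\tfrac12\quad\Longrightarrow\quad\varphi(L^\varepsilon\theta)\le L^{-\beta}\varphi(\theta). \tag{2}$$

**(O)** $\|V\|\le L^A$, and $OVO^{\mathsf T}$ has the law of $V$ for every orthogonal $O$.

Up to a truncation that has no effect with high probability, class (I) contains Gaussian hopping, symmetric Lévy-stable hopping of any index, and log-normal variances (Supplement, Sec. V).

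A level is *resolved* if it is simple and at distance at least $L^{-A}$ from all other levels. We write $\sum'_j$ for a sum over resolved levels. This restriction is harmless in the usual ensembles. If the diagonal entries are independent of each other and of the off-diagonal ones, with densities at most $\rho_0$, then an interval $I$ contains two levels with probability at most $C(\rho_0L|I|)^2$ [15]. So if $\rho_0$ is at most a power of $L$, enlarging $A$ makes all levels resolved outside an event of probability $L^{-B}$, for any prescribed $B$.

"Overwhelming probability" means probability at least $1-L^{-B}$ for every $B$ and large $L$. Constants $c,C$ never depend on $L$ or on the choice of $h$ in Theorems 1 and 2.

**Theorem 1.** *In class (I), for every $\varepsilon>0$ there is $c>0$ such that, for large $L$,*
$$\mathbb E\,\frac1L{\sum_j}'\sum_n\psi_j(n)^2\,\mathbf 1\{|\psi_j(n)|\le L^{-\varepsilon}\|\psi_j\|_\infty\}\le L^{-c}, \tag{3}$$
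*and the expected number of resolved states with $D_1-D_\infty>\varepsilon$ is at most $L^{1-c}$.*

**Theorem 2.** *In class (O), with overwhelming probability,*
$$\max_n{\sum_j}'|\psi_j(n)|\,\|\psi_j\|_\infty\le C\ell^6,\qquad\text{and hence}\qquad\frac1L{\sum_j}'\|\psi_j\|_1\|\psi_j\|_\infty\le C\ell^6. \tag{4}$$
*In particular, at most $C\ell^6L^{1-\varepsilon/2}$ resolved states have $D_{1/2}-D_\infty>\varepsilon$.*

The threshold $q=1/2$ is the one below which $D_q$ already varies in the ordinary RP model [4,11].

The next two theorems concern *Gaussian hopping*: $V=\sigma W$, where $W$ is a GOE matrix with unit off-diagonal variance, $\sigma=L^{-\gamma/2}$, and $\gamma$ is fixed. For $s>0$ define $g_n(s)\in[1,L]$ by
$$\sum_m\frac1{g_n(s)+(h_m-h_n)^2/s^2}=1. \tag{5}$$
This is the cavity equation of [7] evaluated at the energy $h_n$. We say that a sequence of diagonals *has phase diagram* $D(\gamma)$ if, for every real $\gamma$, the dimension $D_2$ of a uniformly chosen state tends to $D(\gamma)$ in probability.

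**Theorem 3.** *Take Gaussian hopping.*

*(a) Choose $n$ uniformly, then choose $j$ with probability $\psi_j(n)^2$, so that $j$ is also uniform. Then, in probability,*
$$\sup_{q\ge1/2}\big|D_q(\psi_j)-\ell^{-1}\ln g_n(\sigma)\big|\to0 .$$

*(b) A function $D:\mathbb R\to[0,1]$ is the phase diagram of some sequence $h\in[0,1]^L$ if and only if it equals $1$ for $\gamma\le1$, is nonincreasing, and is $1$-Lipschitz.*

**Theorem 4.** *Take Gaussian hopping. Let $\mu$ be the self-similar measure on the ternary Cantor set with weights $1/9<w_1<w_2=1-w_1$, and let $h_n$ be its $(n-\frac12)/L$ quantile. Put $\alpha=\ln(1/w_1)/\ln3$ and assume $1<\gamma<2/\alpha$. For every $q\ge1$, both in mean and with probability tending to one,*
$$\frac1L\sum_{j,n}|\psi_j(n)|^{2q}=L^{-\tau(q)+o(1)},\qquad\tau(q)=q-1+(\gamma-1)\xi(q), \tag{6}$$
*where $\xi(q)$ solves $\sum_{i=1,2}w_i^{2-q}(9w_i)^{\xi}=1$. The function $\tau$ is strictly concave.*

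Thus on-site disorder can give a nonlinear averaged exponent, as [8] left open. By Theorem 2, a typical state of the same model still has a single dimension for $q\ge1/2$.

**Analytical bound from the level broadening:** For $z=E+i\eta$ with $\eta>0$, let $G=(H-z)^{-1}$ and define
$$\omega_n=h_n-\frac1{G_{nn}},\qquad\Gamma_n=\operatorname{Im}\omega_n=\frac{\operatorname{Im}G_{nn}}{|G_{nn}|^2}\ge\eta,\qquad\Gamma_{\min}=\min_n\Gamma_n .$$
Here $\Gamma_n$ is the broadening of site $n$. The number of levels seen at $z$ is
$$\mathcal N(z)=\eta\operatorname{Im}\operatorname{Tr}G=\sum_k\frac{\eta^2}{(\lambda_k-E)^2+\eta^2},$$
which increases with $\eta$.

Both $\omega_n$ and $\operatorname{Tr}G$ map the upper half-plane to itself. By the Schwarz–Pick lemma they are $1$-Lipschitz for the hyperbolic distance $\varrho$. Hence $\ln\Gamma_n$ is $1$-Lipschitz and $\ln\mathcal N$ is $2$-Lipschitz.

Assume $\|H\|\le L^{A+2}$, which holds with overwhelming probability. Fix $2\le K\le L/2$. For a resolved level define $z_j=\lambda_j+i\eta_j$ by $\mathcal N(z_j)=K$. Then $L^{-A-1}\le\eta_j\le2L^{A+2}$, so we may work in
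$$\mathcal R=\{|E|\le L^{A+3},\ L^{-A-2}\le\eta\le L^{A+3}\}.$$

The following deterministic lemma shows that typical multifractality requires unequal broadenings.

**Lemma 1.** *For every site $n$,*
$$|\psi_j(n)|\,\|\psi_j\|_\infty\le\eta_j|G_{nn}(z_j)|\sqrt{\frac{\Gamma_n(z_j)}{\Gamma_{\min}(z_j)}},\qquad{\sum_j}'\eta_j|G_{nn}(z_j)|\le CK\ell^2. \tag{7}$$

*Proof.* For every $m$ we have $\psi_j(m)^2\le\eta_j\operatorname{Im}G_{mm}(z_j)$. The right side equals $\eta_j\Gamma_m|G_{mm}|^2$, and it is at most $\eta_j/\Gamma_m$. Use the first form at $n$ and the second at the maximum of $|\psi_j|$. This gives the first inequality.

For the second, split the resolved levels into $O(\ell)$ groups $\eta\le\eta_j<2\eta$, with $\eta$ dyadic. An interval of length $\eta$ contains at most $2K$ levels of a group, because each contributes at least $1/2$ to $\mathcal N(z_j)$ for any one of them. At most $L$ such intervals are occupied. Summing a harmonic series, we get $\sum_{j\in\text{group}}\eta_j/|x-z_j|\le CK\ell$ for every real $x$. Now use $|G_{nn}(z_j)|\le\sum_k\psi_k(n)^2/|\lambda_k-z_j|$ and $\sum_k\psi_k(n)^2=1$. ∎

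It remains to compare broadenings. The next two propositions are proved in the Supplement.

**Proposition 1.** *In class (I), for every $\varepsilon>0$ there is $0<\delta\le\min(\varepsilon,1/4)$ such that, for large $L$ and all $z\in\mathcal R$,*
$$\mathbb E\Big[\mathbf 1\{\mathcal N\ge L^{2\delta}/\ell\}\sum_n\operatorname{Im}G_{nn}\,\mathbf 1\{\Gamma_n>L^{3\varepsilon}\Gamma_{\min}\}\Big]\le\ell^{10}L^{-\delta}\sum_n\mathbb E|G_{nn}| .$$

**Proposition 2.** *In class (O), with overwhelming probability, $\varrho(\omega_n(z),\omega_m(z))\le1$ for all $n,m$ and all $z\in\mathcal R$ with $\mathcal N(z)\ge\ell^4$.*

*Proof of Theorem 1.* Take $K=L^{2\delta}$. Call a pair $(j,n)$ *wide* if $\Gamma_n(z_j)>L^{4\varepsilon}\Gamma_{\min}(z_j)$.

Suppose that $\eta\le\eta_j<2\eta$ and $|E-\lambda_j|\le\eta$. Then $E+i\eta$ is at bounded hyperbolic distance from $z_j$. For a wide pair, both indicators in Proposition 1 therefore equal one at $E+i\eta$. Over this range of $E$, level $j$ contributes $\frac\pi2\psi_j(n)^2$ to $\int\operatorname{Im}G_{nn}\,dE$.

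Integrate Proposition 1 over $|E|\le L^{A+3}$, use $\int|G_{nn}|\,dE\le C\ell$, and sum over dyadic $\eta$. This gives
$$\mathbb E\sum_{(j,n)\text{ wide}}\psi_j(n)^2\le C\ell^{12}L^{1-\delta}.$$

For fixed $n$, the other pairs satisfy $\sum_j|\psi_j(n)|\|\psi_j\|_\infty\le C\ell^2L^{4\varepsilon}$ by (7). Among them, those with $|\psi_j(n)|\le L^{-5\varepsilon}\|\psi_j\|_\infty$ have total weight $\sum_j\psi_j(n)^2\le C\ell^2L^{-\varepsilon}$. Since $\varepsilon$ is arbitrary, (3) follows.

Finally, suppose a state has weight $w$ on the sites counted in (3). Splitting its Shannon entropy gives $D_1\le D_\infty+2\varepsilon+w+1/\ell$. The last assertion follows from Markov's inequality and (3) with $\varepsilon/4$. ∎

*Proof of Theorem 2.* Take $K=\ell^4$. Proposition 2 gives $\Gamma_n(z_j)\le e\,\Gamma_{\min}(z_j)$, so (7) gives (4). The last assertion follows from $\|\psi\|_1\|\psi\|_\infty=L^{(D_{1/2}-D_\infty)/2}$. ∎

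**Fractal dimension for Gaussian hopping:** Introduce the smoothed site count
$$M_n(\rho)=\sum_m\frac{\rho^2}{\rho^2+(h_m-h_n)^2}.$$
It is nondecreasing, while $M_n(\rho)/\rho^2$ is decreasing. By (5), $g_n(s)$ is the common value of $M_n(\rho)$ and $\rho^2/s^2$ at their crossing. The Supplement proves the following bounds, which hold at every site.

**Proposition 3.** *For Gaussian hopping, the following holds with overwhelming probability. If all levels are resolved, then for every $n$,*
$$\max_j\psi_j(n)^2\le\frac{\ell^5}{g_n(\sigma/\ell)},\qquad\sum_j\psi_j(n)^2\,\mathbf 1\Big\{\psi_j(n)^2<\frac{\ell^{-22}}{g_n(\ell^8\sigma)}\Big\}\le\frac C\ell .$$

*Proof of Theorem 3(a).* We first show that $g_n(s)$ is stable in $s$ at most sites. Let $\rho\le\rho'$, and cut the line into cells of length $\rho$. The value $M_n(\rho)$ is at least half the number of sites in the cell of $h_n$. Hence
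$$\sum_n\frac{M_n(\rho')}{M_n(\rho)}\le2\sum_m\sum_{\text{cells }Q}\ \sup_{x\in Q}\frac{\rho'^2}{\rho'^2+(h_m-x)^2}\le CL\frac{\rho'}\rho .$$

Apply Markov's inequality to the $O(\ell^2)$ dyadic pairs in any fixed polynomial range. For all but $O(L/\ell)$ sites, $M_n(\rho')/\rho'\le C\ell^3M_n(\rho)/\rho$ throughout that range. Evaluating this at the crossings gives
$$g_n(s)\le g_n(s')\le C\ell^6(s'/s)^2g_n(s)\qquad(s\le s'). \tag{8}$$

By Proposition 3 and (8), $\psi_j(n)^2=L^{o(1)}/g_n(\sigma)$ in probability. By (4), both $\|\psi_j\|_\infty/|\psi_j(n)|$ and $\|\psi_j\|_1\|\psi_j\|_\infty$ have average at most $C\ell^6$ over the choice of $(n,j)$. So $D_\infty$ and $D_{1/2}$ both equal $\ell^{-1}\ln g_n(\sigma)+o(1)$ in probability. ∎

**Cantor set diagonal elements:** Suppose that, for each $b\ge0$, all but $o(L)$ sites have $M_n(L^{-b})=L^{1-f(b)+o(1)}$. Suppose also that $f$ is nondecreasing and $1$-Lipschitz, with $f(0)=0$. For $\gamma>1$ the crossing is then at $\rho=L^{-a+o(1)}$, and Theorem 3(a) gives
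$$D=1-f(a),\qquad\gamma=1+2a-f(a). \tag{9}$$
This proves, for typical states, the saddle-point formula of [7].

For the ternary Cantor set, $f(b)=\min(db,1)$ with $d=\ln2/\ln3$. Therefore
$$D=\max\Big(0,\ 1-d\,\frac{\gamma-1}{2-d}\Big),$$
which reaches zero at $\gamma=2/d$, as predicted there.

**Generic diagonal elements:** We now prove Theorem 3(b). Monotonicity and the Lipschitz bound are necessary by part (a) and (8). For $h\in[0,1]^L$, Eq. (5) gives $g_n(\sigma)\ge L-L^\gamma$. So $D=1$ for $\gamma<1$, and at $\gamma=1$ by continuity.

Conversely, let $D$ have the three stated properties. For $\gamma\ge1$ put
$$a(\gamma)=\frac{\gamma-D(\gamma)}2,\qquad f(a(\gamma))=1-D(\gamma).$$
The function $a$ increases continuously from $0$ to $\infty$. The function $f$ is nondecreasing. It is $1$-Lipschitz because $|\Delta D|\le(\Delta\gamma+|\Delta D|)/2=\Delta a$.

Let $p=\lfloor\log_2L\rfloor$. The Lipschitz property lets us choose $I\subset\mathbb N$ with $\#(I\cap[1,t])=\lfloor pf(t/p)\rfloor$ for all integers $t\ge0$. Distribute the $L$ sites as evenly as possible among the at most $2^p$ energies
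$$\sum_{i\in I}\epsilon_i2^{-i},\qquad\epsilon_i\in\{0,1\}.$$

Every occupied dyadic interval of length $2^{-t}$ then holds a number of sites of order $L^{1-f(t/p)}$. This number at most doubles, up to a uniform constant, with each doubling of the length. Summing over dyadic shells gives $M_n(2^{-t})\asymp L^{1-f(t/p)}$. Equation (9) now returns the prescribed $D(\gamma)$. ∎

In particular, every such phase diagram is continuous and satisfies $D(\gamma)\ge2-\gamma$ for $\gamma\ge1$. The ordinary RP diagram is the lowest possible one.

**Multifractal disorder:** We prove Theorem 4. Let $Q_t$ be the Cantor interval of length $3^{-t}$ containing $h_n$. It holds $L\mu(Q_t)+O(1)$ sites, and all other sites are at distance at least $3^{-t}$ from it. Since $9w_1>1$, summing over the ancestors of $Q_t$ gives
$$M_n(3^{-t})\asymp1+L\mu(Q_t).$$
Thus $9^tM_n(3^{-t})$ grows geometrically in $t$. It follows that $g_n(\sigma L^{o(1)})=L^{o(1)}g_n(\sigma)$ uniformly over *all* sites. Proposition 3 then gives, uniformly in $n$,
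$$\sum_j|\psi_j(n)|^{2q}=g_n(\sigma)^{1-q}L^{o(1)}. \tag{10}$$

Stop at the first $t$ with $9^t\mu(Q_t)\ge L^{\gamma-1}$, and call that interval $Q$. Since $\mu(Q)\ge3^{-\alpha t}$, we have
$$L\mu(Q)\ge cL^{(2-\alpha\gamma)/(2-\alpha)}\to\infty .$$
Therefore $g_n(\sigma)\asymp L\mu(Q)$, and
$$\frac1L\sum_ng_n(\sigma)^{1-q}\asymp L^{1-q}\sum_Q\mu(Q)^{2-q}.$$

The last sum is evaluated by a standard device of multifractal analysis [16]. The stopping intervals partition the Cantor set, and the weights $w_i^{2-q}(9w_i)^\xi$ define another self-similar probability measure on it. Hence
$$1=\sum_Q\mu(Q)^{2-q}\big(\mu(Q)/|Q|^2\big)^{\xi}\asymp L^{(\gamma-1)\xi}\sum_Q\mu(Q)^{2-q}.$$
This proves (6) outside an event of probability $L^{-B}$, for any $B$. The left side of (6) is at most one, so (6) also holds in mean.

The set $\{(q,\xi):\sum_iw_i^{2-q}(9w_i)^\xi\le1\}$ is convex, so $\xi(q)$ is concave. If $\xi$ were affine on an interval, both exponentials in the sum would be constant there. The vectors $(\ln w_i,\ln9w_i)$ would then be parallel, which forces $w_1=w_2$. So the concavity is strict. ∎

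**Discussion:** In both classes of hopping, on-site disorder cannot give a typical state more than one dimension at $q\ge1$. For Gaussian hopping it can prescribe that dimension as a function of $\gamma$, within the limits of Theorem 3. It can also make the dimension vary across the spectrum, which by (10) is the origin of the averaged multifractality in Theorem 4.

The results have limits. Theorems 1 and 2 allow a vanishing fraction of exceptional states. Theorem 1 does not compute the dimension, and its log-normal case concerns Gaussian elements with log-normal variances. Condition (2) excludes diluted hopping, where multifractal behavior has been reported [17].

Lemma 1 holds for any Hamiltonian with polynomially bounded energies. A model with a multifractal phase must therefore have broadenings that differ between sites, at the same energy, by powers of $L$.

---

## Supplementary material

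Let $G^{(n)}$ be the resolvent of the minor with site $n$ removed, extended by zeros. Let $V_n$ be the $n$th column of $V$. We use the standard identities
$$\frac1{G_{nn}}=H_{nn}-z-V_n^{\mathsf T}G^{(n)}V_n,\qquad Ge_n=G_{nn}\big(e_n-G^{(n)}V_n\big),$$
$$G^{(n)}=G-\frac{Ge_ne_n^{\mathsf T}G}{G_{nn}},\qquad\eta\,|Ge_n|^2=\operatorname{Im}G_{nn}. \tag{S1}$$
The last one is the Ward identity.

### I. Averaging over one hopping element

The sites that carry weight at a given energy have a biased distribution of hopping. For smooth disorder this bias is removed by averaging over $h_n$, as in Wegner's estimate [18]. Here $h$ is fixed, and the next lemma takes the place of that average. We write $\mathbb E_n$ for the expectation over row $n$.

**Lemma 2.** *In class (I), for $z\in\mathcal R$, $m\ne n$ and every nondecreasing $\chi\ge0$,*
$$\mathbb E_n\big[|G_{nn}|\,\chi(T_{nm})\big]\le C\ell^5\,\mathbb E\chi(T)\;\mathbb E_n|G_{nn}| .$$

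*Proof. Step 1: a two-sided estimate.* Let $P$ be a real constant plus a real quadratic form in independent standard Gaussians $x_i$. Let $\|\cdot\|$ denote the Gaussian $L^2$ norm, and assume $\|P\|\le L^C$. Put
$$\kappa_1=\eta+\|P\|,\qquad\kappa_2=\eta+\inf_{b,\,y}\|P-by^2\|\le\kappa_1,$$
where $b\in\mathbb R$ and $y$ ranges over real linear forms. We claim
$$\frac c{\sqrt{\kappa_1\kappa_2}}\le\mathbb E\frac1{|P|+\eta}\le\frac{C\ell^4}{\sqrt{\kappa_1\kappa_2}}. \tag{S2}$$

We use the following elementary fact. Suppose a polynomial is written as $R=R_0+R_1y+R_2y^2$, where $y$ is a standard Gaussian independent of the $R_i$. Then
$$\|R_i\|\le C\|R\|. \tag{S3}$$

For the lower bound, write $P=by^2+R$ with $y$ standard and $\|R\|\le\kappa_2$. Then $|b|\le2\kappa_1$. The event $y^2\le\kappa_2/\kappa_1$ has probability at least $c\sqrt{\kappa_2/\kappa_1}$. Conditionally on it, $|P|+\eta$ has mean at most $C\kappa_2$ by (S3). Jensen's inequality gives the bound.

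For the upper bound, diagonalize $P=b_0-\sum_{i\ge1}b_ix_i^2$, with $|b_1|$ maximal among the $|b_i|$, $i\ge1$. Put $S^2=\sum_{i\ge1}b_i^2$. There are three cases.

1. Suppose $S\le\kappa_1/\ell^3$. The Gaussian tail bound gives $|P-\mathbb EP|\le\ell^2S$ outside probability $2e^{-c\ell^2}$. On this event $|P|+\eta\ge c\kappa_1$. So the expectation is at most $C/\kappa_1$.

2. Suppose $S>\kappa_1/\ell^3$ and $|b_1|\le S/2$. By concavity of the logarithm,
$$|\mathbb Ee^{itP}|=\prod_{i\ge1}(1+4t^2b_i^2)^{-1/4}\le(1+t^2S^2)^{-1}.$$
So $P$ has density at most $C/S$, and the expectation is at most $C\ell/S\le C\ell^4/\kappa_1$.

3. Suppose $S>\kappa_1/\ell^3$ and $|b_1|>S/2$. Write $P=R-b_1x_1^2$, so that $\|R\|+\eta\ge\kappa_2$. Integration over $x_1$ gives at most
$$\frac{C\ln(2+|R|/\eta)}{\sqrt{|b_1|\,(|R|+\eta)}} .$$
For polynomials of degree two, the Carbery–Wright inequality [19] states that $\mathbb P(|R|<t\|R\|)\le C\sqrt t$. Decomposing $|R|$ dyadically, we bound the expectation by $C\ell^2/\sqrt{|b_1|\kappa_2}$.

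This proves (S2).

*Step 2: lowering one variance.* Let $P_t$ be obtained from $P$ by replacing one of the original variables $x_i$ by $tx_i$, with $0\le t\le1$. This substitution maps squares of linear forms to squares of linear forms. By (S3) it increases norms by at most a constant factor. Hence $\kappa_i(P_t)\le C\kappa_i(P)$, and (S2) gives
$$\mathbb E\frac1{|P|+\eta}\le C\ell^4\,\mathbb E\frac1{|P_t|+\eta}. \tag{S4}$$

Fix the minor and the variances in row $n$. Then $Z=1/G_{nn}$ is a complex constant plus a complex quadratic form in the $W_{nm}$. Since $|Z|\ge\eta$,
$$\frac1{2|Z|}\le\int_0^{2\pi}\frac{d\phi/2\pi}{|\operatorname{Re}(e^{i\phi}Z)|+\eta}\le\frac{C\ln(2+|Z|/\eta)}{|Z|}.$$
Apply (S4) to $\operatorname{Re}(e^{i\phi}Z)$ and integrate over $\phi$.

Chebyshev's association inequality says that a nondecreasing and a nonincreasing function of one variable are negatively correlated. It bounds the mean of $\ln(2+|Z_t|/\eta)/|Z_t|$ by $C\ell\,\mathbb E|Z_t|^{-1}$.

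Let $F(u)$ be the Gaussian average of $|G_{nn}|$ when $T_{nm}=u$ and the other variances are fixed. We have shown that $F(u)\le C\ell^5F(u')$ for $u'\le u$. So $F_*(u)=\inf_{u'\le u}F(u')$ is nonincreasing, and $F_*\le F\le C\ell^5F_*$. Apply the association inequality to $F_*$ and $\chi$, and average over the other variances. ∎

### II. Proof of Proposition 1

Fix $z\in\mathcal R$, and put $r=\lceil\ell^2\rceil$. Take $\beta$ from (2), and let $\delta=\min(\varepsilon,\beta/2,1/4)$. Define
$$u_i=\sqrt\eta\,Ge_i,\qquad u_i^{(n)}=\sqrt\eta\,G^{(n)}e_i,\qquad Y_n=\sum_iV_{ni}u_i^{(n)}.$$
By (S1),
$$u_n/G_{nn}=\sqrt\eta\,e_n-Y_n,\qquad\Gamma_n=|u_n/G_{nn}|^2=\eta+|Y_n|^2. \tag{S5}$$

For a complex subspace $U$, define the *mass*
$$\mathsf m_n(U,\theta)=\sum_i\mathbb E_T\min\big(1,\ T\operatorname{dist}(u_i^{(n)},U)^2/\theta\big).$$
Each term decreases when $U$ or $\theta$ grows. If $U$ and $\theta$ are independent of row $n$, then
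$$c\min\big(1,\mathsf m_n(U,\theta)\big)\le\mathbb E_n\min\big(1,\operatorname{dist}(Y_n,U)^2/\theta\big)\le\mathsf m_n(U,\theta). \tag{S6}$$

To see this, put $t_i=T_{ni}\operatorname{dist}(u_i^{(n)},U)^2/\theta$. By the Paley–Zygmund and Jensen inequalities, the Gaussian average in the middle lies between $c\min(1,\sum t_i)$ and $\min(1,\sum t_i)$. By independence, the mean of this minimum lies between $1-e^{-\mathsf m_n/2}$ and $\mathsf m_n$. The same bounds hold when all sums are restricted to a subset of the indices.

*Step 1: no site is anomalously narrow.* This step is a rigorous form of the suppression of small values in extensive sums, used heuristically in [8].

Condition on the minor without site $m$. Suppose that $\mathsf m_m(U,\theta)>3r$ for every $U$ of dimension at most $r$. We show that $|Y_m|^2\ge c\theta$ with overwhelming probability.

Expose row $m$ in $r$ disjoint blocks, whose contributions to $Y_m$ are $y_1,\dots,y_r$. At stage $t$, let $U_t=\operatorname{span}(y_1,\dots,y_{t-1})$. Using a fixed rule that depends only on $U_t$ and the earlier index sets, choose unused indices whose total mass relative to $U_t$ lies in $[1,2]$. This is possible because the used indices have mass at most $2(t-1)$ and each index has mass at most one.

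Call stage $t$ *successful* if $\operatorname{dist}(y_t,U_t)^2\ge c_0\theta$. By (S6), for a small constant $c_0$ each stage is successful with conditional probability at least $c_0$.

Changing the signs of whole blocks preserves the law of the row, the index sets and the spans. Fix the signs of the unsuccessful blocks. Two different sign patterns on the successful blocks give values of $Y_m$ at distance at least $2\sqrt{c_0\theta}$, as one sees from the last block on which they differ. So at most one pattern gives $|Y_m|^2<c_0\theta$. Therefore
$$\mathbb P(|Y_m|^2<c_0\theta)\le\mathbb E\,2^{-\#\{\text{successful stages}\}}\le(1-c_0/2)^r .$$

Let $\theta^*$ be the infimum of the $\theta>0$ for which some $U$ with $\dim U\le r$ has $\mathsf m_m(U,\theta)\le3r$. It depends only on the minor. If $\theta^*>0$, apply the above with $\theta=\theta^*/2$. We conclude that, with overwhelming probability, every $m$ admits a subspace $U_m$ with
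$$\dim U_m\le r,\qquad\mathsf m_m(U_m,C\Gamma_m)\le3r. \tag{S7}$$

*Step 2: comparison between minors.* Let $\theta_n$ be the least $\theta\ge\eta$ for which some $U$ satisfies
$$\dim U\le9r,\qquad\mathsf m_n(U,\theta)\le3rL^{-\beta}. \tag{S8}$$
The minimum exists by compactness, and it does not depend on row $n$.

Apply (S7) to the site $m$ with $\Gamma_m=\Gamma_{\min}$. At most $6r$ terms of that mass exceed $1/2$. Add the corresponding vectors $u_i^{(m)}$ to $U_m$, and also add $u_m$ and $u_n$. The new subspace has dimension at most $9r$.

By (S1), $u_i^{(n)}-u_i^{(m)}\in\operatorname{span}(u_m,u_n)$. So $\mathsf m_n$ and $\mathsf m_m$ agree on the new subspace. Condition (2) applies to each remaining term. Hence, with overwhelming probability,
$$\theta_n\le CL^\varepsilon\Gamma_{\min}\quad\text{for all }n. \tag{S9}$$

*Step 3: independent test rows.* Let $k=\lceil L^\delta\rceil$. Take $X_0,\dots,X_k\in\mathbb R^L$ with independent entries distributed as $\sqrt T\,W$, independent of $H$. Put
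$$\mathcal U=\operatorname{span}(GX_1,\dots,GX_k),\qquad\mathcal U_n=\operatorname{span}(G^{(n)}X_1,\dots,G^{(n)}X_k).$$

Given the minor, the vectors $y_i=\sqrt\eta\,G^{(n)}X_i$, $0\le i\le k$, are independent copies of $Y_n$. Let $U$ satisfy (S8) at $\theta_n$. By (S6), all the $y_i$ lie within $\sqrt{\theta_n}$ of $U$, outside probability $3(k+1)rL^{-\beta}$.

Project the $y_i$ onto $U$. Among the projections, choose a basis of their span with maximal volume. By Cramer's rule, every other projection is a combination of this basis with coefficients of modulus at most one. So all but $9r$ of the $y_i$ lie within $10r\sqrt{\theta_n}$ of the span of the others. By exchangeability,
$$\mathbb P\big(\operatorname{dist}(y_0,\mathcal U_n)>10r\sqrt{\theta_n}\big)\le\frac{9r}{k+1}+3(k+1)rL^{-\beta}\le CrL^{-\delta}.$$
The lower bound in (S6), applied to $y_0$, now gives
$$\mathbb E_X\min\big(1,\mathsf m_n(\mathcal U_n,L^\delta\theta_n)\big)\le Cr^2L^{-\delta}. \tag{S10}$$

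*Step 4: the actual row.* Put $t_i=T_{ni}\operatorname{dist}(u_i^{(n)},\mathcal U_n)^2/(L^\delta\theta_n)$, and let $B_n$ be the event $\sum_it_i\ge1$. Its indicator is at most $\sum_i\min(1,t_i)$. Lemma 2 therefore gives
$$\mathbb E_n\big[|G_{nn}|\mathbf 1_{B_n}\big]\le C\ell^5\min\big(1,\mathsf m_n(\mathcal U_n,L^\delta\theta_n)\big)\,\mathbb E_n|G_{nn}| .$$
The last factor does not depend on the test rows. By (S10),
$$\mathbb E\big[|G_{nn}|\mathbf 1_{B_n}\big]\le C\ell^9L^{-\delta}\,\mathbb E|G_{nn}|. \tag{S11}$$
Moreover, by the Gaussian tail bound, with overwhelming probability either $B_n$ occurs or
$$\operatorname{dist}(Y_n,\mathcal U_n)^2\le\ell^2L^\delta\theta_n. \tag{S12}$$

*Step 5: the test directions carry little weight.* Let $\Pi$ be the orthogonal projection onto $\mathcal U$. Call $n$ *aligned* if
$$|\Pi e_n|^2>\tfrac1{100}\,\eta\operatorname{Im}G_{nn}\qquad\text{or}\qquad|\Pi u_n|^2>\tfrac1{100}\operatorname{Im}G_{nn}.$$
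Both $\sum_n|\Pi e_n|^2$ and $\eta\sum_n|\Pi u_n|^2$ are at most $k$. Hence
$$\sum_{n\text{ aligned}}\operatorname{Im}G_{nn}\le\frac{200k}\eta\le\frac{200k}{\mathcal N}\sum_n|G_{nn}|. \tag{S13}$$

Suppose that $n$ is not aligned. By (S1), every element of $\mathcal U_n$ has the form
$$y'=y-\frac{y(n)}{\sqrt\eta\,G_{nn}}\,u_n,\qquad y\in\mathcal U .$$
Using $|u_n|^2=\operatorname{Im}G_{nn}$, we get $|y'-y|\le|y|/10$ and $|\langle u_n,y\rangle|\le|u_n||y|/10$. Therefore
$$|u_n-y'|\ge\sqrt{0.9\,(|u_n|^2+|y|^2)}-|y|/10\ge|u_n|/2 .$$
The vector $e_n$ is orthogonal to $Y_n$ and to $\mathcal U_n$. So (S5) gives
$$\Gamma_n\le4\big(\eta+\operatorname{dist}(Y_n,\mathcal U_n)^2\big).$$

If $B_n$ does not occur, (S9) and (S12) bound this by $C\ell^2L^{\delta+\varepsilon}\Gamma_{\min}\le L^{3\varepsilon}\Gamma_{\min}$. Thus, with overwhelming probability, $\Gamma_n>L^{3\varepsilon}\Gamma_{\min}$ implies that $n$ is aligned or that $B_n$ occurs.

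Equations (S11) and (S13) now prove the proposition. The exceptional event is negligible because $|G_{nn}|\le1/\eta$ and $\mathbb E|G_{nn}|\ge L^{-C}$. ∎

### III. Proof of Proposition 2

*Step 1: invariant blocks.* Let $k=\lceil\ell^{5/4}\rceil$, and let $S$ be a set of $k+1$ sites. By the Schur complement formula,
$$\Omega^S:=\operatorname{diag}(h_S)-(G_{SS})^{-1}=z-V_{SS}+V_{SS^c}(H_{S^cS^c}-z)^{-1}V_{S^cS}.$$
Its law is invariant under conjugation by $O(k+1)$. Let $\Omega_0^S$ be its traceless part.

For a fixed traceless matrix $B$, the function $x\mapsto x^{\mathsf T}Bx$ on the unit sphere has mean zero and is $2\|B\|$-Lipschitz. Concentration of measure on the sphere therefore shows that
$$\|\operatorname{diag}\Omega_0^S\|\le\tfrac12\|\Omega_0^S\| \tag{S14}$$
fails with probability at most $Cke^{-ck}$.

Take a hyperbolic $1/10$-net of $\mathcal R$ of polynomial size. There are at most $L^2$ nonempty sets of the form $J=\{m:h_m\in\text{an interval}\}$. By Markov's inequality and a union bound, the following holds with overwhelming probability. For every net point, every $n$ and every such $J$, at most a tenth of the tuples $(m_1,\dots,m_k)\in J^k$ give a set $S=\{n,m_1,\dots,m_k\}$ of $k+1$ distinct sites violating (S14). We work on this event.

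*Step 2: a self-improving bound.* Put $\Lambda(z)=\max_{n,m}\varrho(\omega_n,\omega_m)$. We show that, at a net point,
$$\Lambda\le2\ \text{ and }\ \mathcal N\ge\ell^4/2\quad\Longrightarrow\quad\Lambda\le1/2. \tag{S15}$$

Let $v=\Gamma_1$ and $p_m=|h_m-\omega_1|^{-2}$. The hypothesis $\Lambda\le2$ gives
$$|G_{mm}|^2\asymp p_m\le v^{-2},\qquad\operatorname{Im}G_{mm}\asymp vp_m,\qquad\mathcal N\asymp\eta v\sum_mp_m .$$

Choose $t$ maximizing $t\,\#\{m:p_m\ge t\}$, and let $J=\{m:p_m\ge t\}$. This set is of the form considered in Step 1. The $i$th largest $p_m$ is at most $t|J|/i$, so $\sum_mp_m\le(1+\ell)\,t|J|$. Using also $v\ge\eta$, we find
$$\frac1{|J|\,p_m}\le\frac{C\ell\eta v}{\mathcal N}\quad(m\in J),\qquad\frac1{|J|}\le\frac{C\ell}{\mathcal N}.$$

Set $\mathcal E_{ab}=G_{ab}/(G_{aa}G_{bb})$ for $a\ne b$, and $\mathcal E_{aa}=0$. For every site $a$, the Ward identity gives
$$\frac1{|J|}\sum_{m\in J}|\mathcal E_{am}|^2\le\frac{C\ell\eta v}{\mathcal N}\cdot\frac{\operatorname{Im}G_{aa}}{\eta\,p_a}\le\frac{C\ell v^2}{\mathcal N}.$$

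Fix two sites $n,n'$, and draw $m_1,\dots,m_k$ independently and uniformly from $J$. Since $k^2\ell/\mathcal N\to0$, some tuple has the following properties for both $S=\{n,m_1,\dots,m_k\}$ and $S=\{n',m_1,\dots,m_k\}$: the sites are distinct, $\|\mathcal E_{SS}\|=o(v)$, and (S14) holds.

Let $\Delta=\operatorname{diag}(G_{aa})_{a\in S}$. Then $G_{SS}=(1+\Delta\mathcal E_{SS})\Delta$ and $\|\Delta\|\le C/v$. Consequently
$$\Omega^S=\operatorname{diag}(\omega_a)+\mathcal E_{SS}(1+\Delta\mathcal E_{SS})^{-1}=\operatorname{diag}(\omega_a)+o(v)$$
in operator norm. The off-diagonal part of $\Omega_0^S$ is thus $o(v)$, and (S14) forces $\|\Omega_0^S\|=o(v)$. So both $\omega_n$ and $\omega_{n'}$ equal $\omega_{m_1}+o(v)$. This proves (S15).

*Step 3: continuity.* At $\eta=L^{A+3}$ we have $|\omega_n-z|\le\|V\|+\|V\|^2/\eta=o(\eta)$, so $\Lambda=o(1)$. Fix $E$ and decrease $\eta$ within $\mathcal R$ for as long as $\mathcal N\ge\ell^4$.

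Suppose $\Lambda$ reaches $1$. Both $\Lambda$ and $\ln\mathcal N$ are $2$-Lipschitz, so (S15) applies at the nearest net point. It gives $\Lambda\le0.7$ at the original point, a contradiction. Since $\mathcal N$ increases with $\eta$, this covers every required $z$. ∎

### IV. Proof of Proposition 3

The GOE matrix conditioned on $\|V\|\le L^A$ belongs to class (O), so Proposition 2 applies. Take $K=\ell^4$. By (S1),
$$\eta\Gamma_n=\eta^2+V_n^{\mathsf T}\big(\eta\operatorname{Im}G^{(n)}\big)V_n .$$
The matrix in parentheses is nonnegative and has norm at most one. By interlacing, its trace is $\mathcal N+O(1)$. When this trace is at least $K/4$, the Gaussian quadratic form is within a factor two of its mean, outside probability $2e^{-cK}$. Using the net and the Lipschitz bounds, with overwhelming probability
$$\eta_j\Gamma_n(z_j)\asymp\eta_j^2+\sigma^2K\quad\text{for all }n\text{ and all resolved }j. \tag{S16}$$

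Fix $n$ and $j$, and evaluate everything at $z_j$. Put
$$v=\Gamma_n,\qquad\rho=|h_n-\omega_n|,\qquad P_j=\eta_j\operatorname{Im}G_{nn}=\eta_jv/\rho^2\ge\psi_j(n)^2 .$$
Proposition 2 gives $K\asymp\eta_jv\sum_m|h_m-\omega_n|^{-2}$. The triangle inequality gives
$$|h_m-\omega_n|\le|h_m-h_n|+\rho\le3(\rho/v)\,|h_m-\omega_n| .$$
Together these imply
$$cP_jM_n(\rho)\le K\le C(\rho/v)^2P_jM_n(\rho). \tag{S17}$$

By (S16), $P_j\ge c\sigma^2K/\rho^2$. The left inequality in (S17) then gives $M_n(\rho)\le C\rho^2/\sigma^2$. So $\rho$ lies above the crossing for $s=\sigma/\ell$, and $M_n(\rho)\ge g_n(\sigma/\ell)$. Hence $P_j\le CK/g_n(\sigma/\ell)$, which proves the first bound.

For the second, (7) gives
$$\sum_j\psi_j(n)^2\,\frac\rho v\le C\ell^6,\qquad\sum_jP_j\le C\ell^6 .$$
Outside a set of $j$ of total weight $\sum_j\psi_j(n)^2\le C/\ell$, we therefore have $\rho\le\ell^7v$ and $\psi_j(n)^2\ge\ell^{-7}P_j$. For such $j$ there are two cases.

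- If $\eta_j^2\ge\sigma^2K$, then $v\asymp\eta_j$ by (S16). So $P_j\ge c\ell^{-14}$.
- Otherwise $P_j\le C\sigma^2K/\rho^2$. The right inequality in (S17) gives $M_n(\rho)\ge\rho^2/(\ell^8\sigma)^2$, so $M_n(\rho)\le g_n(\ell^8\sigma)$. Using (S17) again, $P_j\ge c\ell^{-14}K/g_n(\ell^8\sigma)$.

In both cases $\psi_j(n)^2\ge\ell^{-22}/g_n(\ell^8\sigma)$. ∎

### V. Ensembles satisfying condition (2)

Condition (2) is unchanged when $T$ is multiplied by an $L$-dependent constant.

*Gaussian and Lévy hopping.* Let $T$ be a fixed positive variable with finite mean, or with a regularly varying tail of index in $[-1,0)$. Then $\varphi(\theta)=\theta^{-1}\int_0^\theta\mathbb P(T>t)\,dt$ is regularly varying with negative index, and Potter's bounds give (2). A symmetric stable variable of index $\nu\in(0,2)$ has exactly the law of $\sqrt T\,W$ with $T$ positive $\nu/2$-stable.

*Log-normal variances.* Let $\ln T$ be Gaussian with mean $m$ and variance at most $p\ell$, with $p$ fixed. The function $x\mapsto\varphi(e^x)$ is a convolution of log-concave functions, so $\varphi(L^\varepsilon\theta)/\varphi(\theta)$ is nonincreasing in $\theta$. Condition (2) follows from $\varphi(e^m)>1/2$ and
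$$\varphi(L^\varepsilon e^m)\le L^{-\varepsilon/2}+L^{-\varepsilon^2/(8p)}.$$

*Truncation.* Replacing $T$ by $\min(T,L^A)$ leaves $\varphi$ unchanged for $\theta\le L^A$, and makes it proportional to $1/\theta$ beyond. At least half of any range $[\theta,L^\varepsilon\theta]$, on the logarithmic scale, lies in one of these two regions. So (2) is preserved. If the overall scale of $T$ is at most a power of $L$ and $A$ is large, then with probability tending to one the truncation changes no entry in these examples.
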